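# Undecidability of the arc structure for convex optimal control problems with second-order state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the integral of a positive definite quadratic form of the acceleration, over curves in the nonnegative orthant of $\mathbb R^r$ with prescribed end positions and velocities. The problem is strictly convex, and its state constraints are of order two and linearly independent. We show that every continuous piecewise affine self-map of a cube is iterated exactly by optimal trajectories of such a problem, for a suitable dimension and quadratic form. We then construct one form, with integer coefficients, for which no algorithm can decide from rational boundary data whether the solution has finitely many junction points. For the same form, no algorithm can decide whether the optimal value is at most a given rational number. The dimension is large, and the examples do not satisfy strict complementarity.

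**Résumé**

On minimise l'intégrale d'une forme quadratique définie positive de l'accélération, sous des contraintes de positivité de la position. Pour une dimension et une forme convenables, les trajectoires optimales itèrent exactement toute application continue et affine par morceaux d'un cube dans lui-même. On construit une forme à coefficients entiers pour laquelle, les données aux limites étant rationnelles, la finitude du nombre de points de jonction est indécidable, ainsi que la comparaison de la valeur optimale à un rationnel. La dimension est grande et la complémentarité stricte n'est pas satisfaite.

*MSC:* 49K15; 49N10; 03D35; 41A15

*Keywords:* Optimal control; State constraint; Junction points; Chattering; Shooting algorithm; Cubic splines; Undecidability

## 1. Introduction

We study the junction points of optimal control problems having several pure state constraints of order two. Our problems are the vector versions of the Bryson–Denham example [6, Section 3.11]. Given a positive definite matrix $A$, one minimizes $\frac12\int_0^1\ddot y^\top A\ddot y\,\mathrm dt$ over the curves $y\geq0$ in $\mathbb R^r$ with given positions and velocities at both ends. When $r=1$ there are at most two junction points, since it is optimal to stay at zero between two contact times.

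Bonnans and Hermant [4] established no-gap second-order conditions for vector-valued state constraints, and characterized the well-posedness of the shooting algorithm. Besides the strengthened Legendre–Clebsch condition and linear independence, both results require finitely many junction points. This is assumption (A4) of [4]. The shooting algorithm also takes the ordered list of arcs as an input. Two questions therefore come before any use of this theory: which sequences of arcs can occur, and can their finiteness be recognized from the data?

For a single constraint, what is known depends on its order. The junction conditions of Jacobson, Lele and Speyer [10] are very restrictive from order three on, and Robbins [14] gave a third-order example with accumulating touch points. Accumulation also occurs in time-optimal chains of integrators [18]. For one constraint of order one or two, continuation methods find the structure under suitable assumptions along the path [3,9]. Finiteness has also been proved in particular problems, such as collision avoidance between two robots [11]. For constraints on the control, Zelikin, Lokutsievskiy and Hildebrand [19] found switching sequences described by a topological Markov chain, in a problem whose Hamiltonian is affine in a two-dimensional control.

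We answer the two questions when the number of second-order constraints is allowed to be large. First, the active constraints can follow the signs in any recursion $\theta_k=\max(W\theta_{k-1},0)$, for a matrix $A$ depending on $W$ (Theorem 4.1). In particular, one matrix produces every binary sequence as the boundary data vary. Second, there is one integer matrix $A$ for which the validity of (A4), as a property of rational boundary data, is undecidable (Theorem 6.1). The comparison of the optimal value with a rational number is undecidable as well. Thus no procedure can always either return the list of arcs needed for shooting or report that no finite list exists. These statements concern exact data, and do not prevent the computation of approximate solutions.

Piecewise affine and saturated systems are known to simulate Turing machines [12,15], which makes many control problems undecidable [2]. The encoding in Lemma 6.2 is a variant of these classical constructions. For linear systems in discrete time, reachability is undecidable when the control set is a finite union of affine subspaces; for convex polytopes, the same paper [7] proves hardness relative to the positivity problem for linear recurrences. We know of no earlier undecidability result for a convex optimal control problem governed by an ordinary differential equation.

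As in Tao's work on potential wells [16], and in inverse parametric optimization [8], we prescribe the solutions first and then look for the cost. The difficulty is that the cost has to be convex and constant in time. Since $A$ is symmetric, a component that drives another one is also subject to its reaction, and an unbounded computation requires this reaction to cancel exactly. We obtain the cancellation with cubic splines, by storing both the positive and the negative part of each quantity.

Section 2 sets up the problem and reduces its optimality conditions to conditions on spline coefficients. Section 3 contains three lemmas on matrices. The simulation theorem is proved in Section 4. In Section 5 the construction is modified so that the junctions stop when the computation does. The undecidability theorem is proved in Section 6, and Section 7 discusses its scope.

## 2. Framework

Let $A$ be a symmetric positive definite $r\times r$ matrix. We consider

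$$
(\mathcal P_b)\qquad \min\ J(y):=\frac12\int_0^1u(t)^\top Au(t)\,\mathrm dt,\qquad \ddot y=u,\quad y\geq0,\quad \big(y(0),\dot y(0),y(1),\dot y(1)\big)=b .
$$

Inequalities and maxima of vectors are taken componentwise. The boundary data $b\in\mathbb R^{4r}$ are always assumed *interior*, meaning that all components of $y(0)$ and $y(1)$ are positive. The feasible set is then a nonempty closed convex subset of $H^2(0,1;\mathbb R^r)$, and there is a unique solution. The optimal value is denoted by $V(b)$.

As in [4], the *contact set* of constraint $a$ is $\{t:y_a(t)=0\}$, and a *junction point* is a boundary point of a contact set. Each constraint has order two, the second derivatives of the constraints are the components of $-u$, and the Hessian of the Hamiltonian with respect to $u$ is $A$. The optimal control is continuous by Lemma 2.1(i). Hence assumptions (A0)–(A3) of [4] hold, the final constraint being of the type treated in [4, Section 8]. Assumption (A4) holds if and only if there are finitely many junction points.

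**Notations.** The fourth backward difference of a sequence is

$$
\nabla^4X(l):=X(l)-4X(l-1)+6X(l-2)-4X(l-3)+X(l-4).
$$

A pair of integers $(l,j)$ is *inner* if $l-j\in\{1,2,3\}$. A matrix $K$ indexed by an interval of integers is extended by zero to $\mathbb Z^2$. We write $K^\sharp_{lj}$ for the value at $l$ of $\nabla^4$ applied to the column $i\mapsto K_{ij}$. For an inner pair, this involves only the entries with $|i-j|\leq3$. We call $K$ *neutral* if $K^\sharp_{lj}=0$ for all inner pairs. For families of scalars or vectors we set $K[x,x']:=\sum_{i,j}K_{ij}\,x_i\cdot x'_j$ and $K[x]:=K[x,x]$.

### 2.1. Optimality conditions

A function $y\in H^2$ on a compact interval is a *pseudo-extremal* if $\mu:=Ay^{(4)}$ is a finite nonnegative vector measure on the open interval and $y_a\mu_a=0$ for every $a$. It is an *extremal* if, in addition, $y\geq0$. Both notions are invariant under affine changes of time.

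**Lemma 2.1.**

(i) *The solution of $(\mathcal P_b)$ is an extremal.*

(ii) *Let $y$ be a pseudo-extremal on $[0,1]$ with interior boundary data $b$. Then*

$$
V(b)\geq J(y)=\tfrac12\big[\dot y^\top A\ddot y-y^\top Ay^{(3)}\big]_0^1 .\tag{2.1}
$$

*We have $V(b)=J(y)$ if and only if $y\geq0$, and in that case $y$ is the solution.*

**Proof.** (i) Nonnegative variations with compact support show that $Ay^{(4)}$ is a nonnegative distribution, hence a measure. Variations of both signs show that $\mu_a$ vanishes where $y_a>0$, and in particular near both ends.

(ii) The formula for $J(y)$ follows from two integrations by parts and $\int y\cdot\mathrm d\mu=0$. In the same way, the solution $y'$ of $(\mathcal P_b)$ satisfies

$$
J(y')-J(y)=J(y'-y)+\int y'\cdot\mathrm d\mu\geq J(y'-y).
$$

So $V(b)\geq J(y)$, and equality forces $y=y'\geq0$. Conversely, if $y\geq0$ then $y$ is feasible, and equality holds. □

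### 2.2. Discrete extremals

Let $B(s):=\frac16\sum_{m=0}^4(-1)^m\binom4m(s-m)_+^3$ be the cardinal cubic B-spline [5]. It is of class $C^2$, positive on $(0,4)$ and zero elsewhere. The fourth derivative of $\sum_iX(i)B(s-i)$ is the measure with mass $\nabla^4X(l)$ at each integer $l$.

**Definition 2.2.** Let $i_0\geq1$. An exponentially decaying sequence $(X(i))_{i\geq i_0}$ in $\mathbb R^r$ is a *discrete pseudo-extremal* if its *multipliers* $\nu(l):=A\nabla^4X(l)$, $l\geq i_0+4$, satisfy

$$
\nu(l)\geq0,\qquad \nu_a(l)X_a(i)=0\quad\text{for all $a$ and all inner pairs }(l,i).\tag{2.2}
$$

It is a *discrete extremal* if also $X\geq0$.

**Lemma 2.3.** *Let $X$ be a discrete pseudo-extremal whose first four terms are nonnegative, and let $t_*:=-1/(i_0+3)$. There are $T_0<t_*$ and a pseudo-extremal $y$ on $[T_0,2]$ such that*

$$
y(t)=|t|^3\sum_{i\geq i_0}X(i)\,B\Big(\frac1{|t|}-i\Big)\quad\text{on }[t_*,0),\qquad y=0\quad\text{on }[0,1].\tag{2.3}
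$$

*On each of $[T_0,t_*)$ and $(1,2]$, the function $y$ is a cubic polynomial with positive components. If $A$ and the first four terms of $X$ are rational, then $T_0$ and these two polynomials can be taken rational, and can be computed from $A$ and these four terms.*

**Proof.** Set $x(s):=\sum_iX(i)B(s-i)$ for $s\geq i_0+3$. Then $Ax(s)=\frac16\sum_l\nu(l)(l-s)_+^3$, because the difference is a cubic polynomial tending to zero. Hence the function (2.3) satisfies

$$
Ay(t)=\frac16\sum_{l\geq i_0+4}l^3\nu(l)\Big(-\frac1l-t\Big)_+^3\qquad\text{on }[t_*,1].
$$

So $Ay^{(4)}$ is the finite nonnegative measure with masses $l^3\nu(l)$ at the points $-1/l$. Since $y(-1/l)$ is a combination of $X(l-1)$, $X(l-2)$ and $X(l-3)$, complementarity follows from (2.2).

For any symmetric positive definite matrix $D$ there is a rational vector $\lambda\geq0$ such that $D\lambda$ has positive components. Indeed, a minimizer of $\lambda^\top D\lambda$ on the unit simplex has this property, and so do its close approximations. Apply this to $D=A^{-1}$, and set $y(t):=(t-1)^3A^{-1}\lambda$ on $[1,2]$.

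Let $y^0$ be the cubic polynomial equal to $y$ just after $t_*$. It depends only on the first four terms of $X$. Let $I:=\{a:y_a(t_*)=0\}$. For $a\in I$ the first three terms of $X_a$ vanish, so $y^0_a$ is a multiple of $(t-t_*)^3$. For $t<t_*$ set

$$
y(t):=y^0(t)+(t_*-t)^3A^{-1}\lambda' ,
$$

with $\lambda'\geq0$ supported in $I$. By the previous observation, applied to the principal submatrix of $A^{-1}$ indexed by $I$, we can choose $\lambda'$ so that $y_a>0$ for $t<t_*$ and $a\in I$. The other components are positive on $[T_0,t_*]$ if $T_0$ is close to $t_*$.

The masses added at $t_*$ and $1$ are nonnegative and carried by vanishing components. In the rational case, $\lambda$, $\lambda'$ and $T_0$ are found by enumeration. □

We shall rescale $[T_0,2]$ to $[0,1]$ without further mention. If $X\geq0$, Lemma 2.1 shows that $y$ is the solution for its own boundary data. Its junction points in $[t_*,0)$ are then among the points $-1/l$, and

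$$
X_a(l)>0,\quad X_a(l-1)=X_a(l-2)=X_a(l-3)=0\quad\Longrightarrow\quad -1/l\ \text{ is a junction point}.\tag{2.4}
$$

## 3. Auxiliary matrices

This section provides neutral matrices (Lemma 3.1), a matrix with nonnegative differences at inner pairs (Lemma 3.2), and a first discrete extremal, which will serve as a clock (Lemma 3.3). None of them depends on the dynamics to be simulated.

### 3.1. Neutral matrices

Set $\tau_m:=\binom{m+3}3$ for $m\geq0$ and $\tau_m:=0$ for $m<0$. The formula $\tau_m=(m+1)(m+2)(m+3)/6$ holds for all $m\geq-3$. The fourth difference of $i\mapsto\tau_i$ equals $1$ at $0$ and vanishes elsewhere. That of $i\mapsto\tau_{k-i}$ equals $1$ at $k+4$ and vanishes elsewhere.

**Lemma 3.1.** *For every $M\geq7$ there are rational symmetric matrices $Z^M$, indexed by $\{0,\dots,M\}$, and $E^M$, indexed by $\{0,\dots,6\}$, such that:*

(i) *$Z^M$ is neutral;*

(ii) *$Z^M+E^M$ is positive definite;*

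(iii) *for $0\leq j\leq M$ we have $Z^M_{jM}=\tau_{M-j}$, and $(Z^M)^\sharp_{lj}=\tau_{l-4-j}$ whenever $11\leq l\leq M+4$.*

**Proof.** For weights $\omega_0,\dots,\omega_M$, extended by zero, let

$$
\Gamma(\omega)_{ij}:=\sum_{k=0}^M\omega_k\tau_{k-i}\tau_{k-j},\qquad 0\leq i,j\leq M.
$$

Take $\omega_k=1$ for $7\leq k\leq M$. By Lagrange interpolation, there are rational $\omega_0,\dots,\omega_6$ such that $\sum_k\omega_kf(k)=0$ for every polynomial $f$ of degree at most six. Set $Z^M:=\Gamma(\omega)$ and $E^M:=\Gamma(1-\omega)$.

The sum $Z^M+E^M=\Gamma(1)$ is the Gram matrix of a triangular matrix with unit diagonal, which gives (ii). For $l\geq4$ and $j\geq0$ we have

$$
(Z^M)^\sharp_{lj}=\omega_{l-4}\tau_{l-4-j}.
$$

Together with the definition, this gives (iii), and also (i) for the inner pairs with $l\geq4$. Inner pairs with $l\leq3$ involve only entries with $i,j\leq3$. These entries vanish, because for $0\leq i,j\leq3$ the product $\tau_{k-i}\tau_{k-j}$ is a polynomial of degree six in $k\geq0$. □

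### 3.2. A matrix with nonnegative inner differences

**Lemma 3.2.** *There are an integer $n\geq7$ and a rational symmetric matrix $H$, indexed by $\{0,\dots,n-1\}$, such that $H^\sharp_{lj}\geq0$ for all inner pairs and $H+Z^n$ is positive definite.*

**Proof.** The polynomial $\varphi(i):=\binom{i+4}4\binom{n+3-i}4$ is positive at $0,\dots,n-1$. It vanishes at $-4,\dots,-1$ and at $n,\dots,n+3$. For a rational $\varepsilon_0>0$ let

$$
H^0_{ij}:=\varphi(i)\varphi(j)\Big(1+\varepsilon_0\cos\frac{\pi(i-j)}3\Big),\qquad 0\leq i,j\leq n-1.
$$

This matrix is rational and positive semidefinite. For an inner pair with $0\leq j\leq n-1$,

$$
(H^0)^\sharp_{lj}=\varphi(j)\big(\nabla^4\varphi(l)+\varepsilon_0S_{lj}\big),\tag{3.1}
$$

where $S_{lj}$ is the fourth difference at $l$ of $i\mapsto\varphi(i)\cos(\pi(i-j)/3)$. We show that (3.1) is positive if $\varepsilon_0$ is small and then $n$ is large. Let $d(j):=\min(j,n-1-j)$.

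The fourth difference of the cosine alone is $\cos(\pi(l-2-j)/3)\geq1/2$. There is $d_0$, independent of $n$, such that $|\varphi(i)/\varphi(j)-1|\leq1/64$ whenever $d(j)\geq d_0$ and $|i-j|\leq3$. The absolute values of the coefficients of $\nabla^4$ add up to $16$, so

$$
S_{lj}\geq\varphi(j)/4\qquad\text{if }d(j)\geq d_0.\tag{3.2}
$$

Next, $\nabla^4\varphi(l)=\varphi^{(4)}(\xi)$ for some $\xi\in(l-4,l)$. As $n\to\infty$, the polynomials $s\mapsto n^{-8}\varphi(ns)$ converge to $s^4(1-s)^4/576$, whose fourth derivative equals $1/24$ at $0$ and at $1$. Hence there is $s_0>0$ such that, for large $n$,

$$
\nabla^4\varphi(l)=O(n^4)\ \text{ for all }j,\qquad \nabla^4\varphi(l)\geq n^4/48\ \text{ if }d(j)\leq s_0n.\tag{3.3}
$$

There are three ranges.

- If $d(j)<d_0$, then $S_{lj}=O(n^4)$. By (3.3) we can fix $\varepsilon_0$, independent of $n$, so that (3.1) is positive.
- If $d_0\leq d(j)\leq s_0n$, both terms in (3.1) are positive.
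- If $d(j)>s_0n$, then $\varphi(j)$ is bounded below by a positive multiple of $n^8$. By (3.2) and (3.3), the expression (3.1) is positive for large $n$.

Adding a small multiple of the identity makes $H^0$ positive definite and preserves these strict inequalities. Let $H$ be a large multiple of the resulting matrix. Since $Z^n_{nn}=1$, the Schur complement criterion shows that $H+Z^n$ is positive definite. □

From now on $n$ and $H$ are fixed, and

$$
P:=2n+9,\qquad i_0:=n+1 .
$$

Congruences are modulo $P$, and an integer used as an index in $\mathbb Z_P$ stands for its class. We say that $l$ is *inner for* $p\in\mathbb Z_P$ if $l-p\equiv1$, $2$ or $3$.

### 3.3. The clock

Let $\sigma>0$ be a small rational parameter, to be fixed last. The symbols $O$ and $o$ now refer to $\sigma\to0$.

Define $Y^k_{ij}:=Z^7_{i-k+7,\,j-k+7}$. This matrix is neutral and is supported in $k-7\leq i,j\leq k$. Set

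$$
\gamma_m:=\sum_{k\geq0}\sigma^{2k}Y^k_{-m,0}\quad(0\leq m\leq3),\qquad \gamma_m:=\tau_m+\binom m4\quad(4\leq m\leq n+4).
$$

By Lemma 3.1(iii), $\gamma_m=\tau_m+\binom m4+o(1)$ in both cases. For $p,q\in\mathbb Z_P$ at cyclic distance $m$, let $C_{pq}:=\sigma^m\gamma_m$. Then $C$ is rational and symmetric, it tends to the identity, and

$$
\sigma^{i+j}C_{ij}=\sum_{k\in\mathbb Z}\sigma^{2k}Y^k_{ij}\qquad\text{for integers }i,j\text{ with }|i-j|\leq3.\tag{3.4}
$$

Let $(e_p)_{p\in\mathbb Z_P}$ be the canonical basis of $\mathbb R^P$. The *clock* is the sequence $\bar c(i):=\sigma^ie_i$, with multipliers $\bar\nu(l):=C\nabla^4\bar c(l)$.

**Lemma 3.3.** *If $l$ is inner for $p$, then $\bar\nu_p(l)=0$. Otherwise, let $m\equiv l-4-p$ with $|m|\leq n+4$. Then, for small $\sigma$,*

$$
\bar\nu_p(l)\geq\tfrac12\sigma^{l-4+|m|}\geq\sigma^{l+P}.\tag{3.5}
$$

**Proof.** The first assertion follows from (3.4), since each $Y^k$ is neutral. In the other case $m\geq0$ or $m\leq-4$, and

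$$
\bar\nu_p(l)=\sigma^{l-4}\sum_{q=0}^4(-1)^q\binom4q\sigma^qC_{m+q,0}.
$$

If $m\geq0$, each term with $q\geq1$ is of order $\sigma^{m+2q}$ or $\sigma^{P-m}$, hence is $O(\sigma^{m+1})$. The sum is then $\sigma^m(\gamma_m+o(1))$. If $m\leq-4$, the sum equals $\sigma^{|m|}\nabla^4\gamma(|m|)=\sigma^{|m|}(1+o(1))$. □

## 4. Simulation of piecewise affine dynamics

### 4.1. Main result

Given an $N\times N$ matrix $W$, an *orbit* is a sequence $(\theta_k)_{k\geq0}$ in $\mathbb R^N_+$ such that

$$
\theta_k=\max(W\theta_{k-1},0),\qquad k\geq1.
$$

**Theorem 4.1.** *Let $W$ be an $N\times N$ matrix, and let $r:=P\,(1+2(n+1)N)$. There are a symmetric positive definite $r\times r$ matrix $A$, rational if $W$ is, and disjoint groups $G_p$, $p\in\mathbb Z_P$, of $N$ components each, with the following property.*

*For every orbit there are interior boundary data $b$ such that the junction points of the solution $y$ of $(\mathcal P_b)$ begin with an infinite sequence $t_1<t_2<\cdots$, and*

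$$
y_{G_k}(t_k)\ \text{ is a positive multiple of }\theta_k\qquad\text{for all }k\geq1 .
$$

*In particular, the constraints of $G_k$ that are active at $t_k$ correspond exactly to the zero components of $\theta_k$.*

**Corollary 4.2.**

(i) *There are a matrix $A$ and constraints $a_p$, $p\in\mathbb Z_P$, such that for every set $S$ of positive integers, some interior boundary data give a solution for which $a_k$ is active at $t_k$ if and only if $k\in S$.*

(ii) *Let $F:[0,1]^d\to[0,1]^d$ be continuous and piecewise affine, with finitely many pieces. There are a matrix $A$ and an integer $m$ with the following property. For every $\xi\in[0,1]^d$, some interior boundary data give a solution for which $F^k(\xi)$, $k\geq1$, is obtained by dividing $d$ components of $y(t_{mk})$ by another one. The choice of these components depends only on the class of $k$.*

**Proof.** (i) Take $N=3$ and $W(e,\xi,\eta):=(e,\ 3\xi-3\eta,\ 6\xi-6\eta-e)$. If $(\xi_k)$ is an orbit in $[0,1]$ of the map $\xi\mapsto3\min(\xi,1-\xi)$, then $\theta_k=(1,\xi_k,(2\xi_k-1)_+)$ is an orbit for $W$. Each of $[0,1/3]$ and $[2/3,1]$ is mapped onto $[0,1]$. So we can choose $\xi_0$ such that $\xi_k$ lies in the first interval for $k\in S$ and in the second one otherwise. Let $a_p$ be the third component of $G_p$.

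(ii) Extend $F$ to $\mathbb R^d$ by composing it with the projection onto the cube. By [1, Theorem 2.1], a continuous piecewise affine map is a finite composition of affine maps and componentwise positive parts. Since $F\geq0$, it is a composition of $m$ maps of the form $\xi\mapsto\max(L\xi+v,0)$. Append a component equal to $1$ to each of the $m$ source spaces, so that the affine maps become linear. Let $W$ act on the product of these spaces by sending each factor to the next one, cyclically. The orbit starting from $(\xi,1)$ in the first factor has $(F^k(\xi),1)$ in that factor at step $mk$. □

### 4.2. Proof of Theorem 4.1

We first construct $A$ for an arbitrary $W$, together with a discrete extremal for each orbit contained in $[0,1]^N$. All estimates are uniform with respect to these orbits and to the indices.

For $k\geq1$ set $\theta^\pm_k:=\max(\pm W\theta_{k-1},0)$. These vectors are bounded, and

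$$
\theta_k^+=\theta_k,\qquad \theta_k^+-\theta_k^-=W\theta_{k-1},\qquad \theta^+_{k,a}\,\theta^-_{k,a}=0\ \text{ for all }a.\tag{4.1}
$$

*Step 1: the matrix.* The coordinates of $\mathbb R^r$ are $w_p\in\mathbb R$ and $x^\pm_{p,j}\in\mathbb R^N$, for $p\in\mathbb Z_P$ and $0\leq j\leq n$. The *class* of $w_p$ is $p$, and that of $x^\pm_{p,j}$ is $p+j$. Let $\Sigma_p(x)$ be the sum of all scalar components of $x$ of class $p$. Set

$$
\kappa:=\sigma^{n+3},\qquad\varepsilon:=\sigma^{2P},\qquad c_p:=w_p+\kappa\Sigma_p(x),\qquad v_{p,j}:=\sigma Wx^+_{p-1,j+1}\quad(0\leq j<n).
$$

With the brackets acting on the index $j$, define

$$
Q_1(x):=\sum_{p\in\mathbb Z_P}\Big(Z^n[x_p^+]+Z^n[x_p^-]+2H[x_p^+,x_p^-]+H[x_p^+-x_p^--v_p]\Big).\tag{4.2}
$$

Let $A$ be the matrix of the quadratic form $c^\top Cc+\varepsilon Q_1(x)$ in the coordinates $(w,x)$.

As $\sigma\to0$, the form $Q_1$ tends to $\sum_{p,\pm}(H+Z^n)[x_p^\pm]$, which is positive definite. Since $(w,x)\mapsto(c,x)$ is invertible, $A$ is positive definite for small $\sigma$.

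*Step 2: the sequence.* For $i\geq i_0$ set

$$
x^\pm_{p,j}(i):=\begin{cases}\sigma^{i-j}\theta^\pm_{i-j}&\text{if }i-j\equiv p,\\0&\text{otherwise,}\end{cases}\tag{4.3}
$$

and determine $w(i)$ by $c(i)=\bar c(i)$. Only coordinates of class $i$ can be nonzero at index $i$. Since $\kappa\Sigma_i(x(i))=O(\sigma^{i+1})$, we have $w_i(i)>0$. So $X:=(w,x)$ is nonnegative and decays exponentially.

*Step 3: the multipliers.* The vector $AX$ is half the gradient of the quadratic form. By (4.1) and (4.3), $x^+_{p,j}-x^-_{p,j}-v_{p,j}$ vanishes along the sequence for all $j<n$. Hence the last term of (4.2) has zero gradient. This is the only term coupling two consecutive steps of the orbit, so a step exerts no reaction on the previous one.

The multiplier of $w_p$ is $\bar\nu_p(l)$, which satisfies (2.2) by Lemma 3.3. That of $x^\pm_{p,j}$ is

$$
\kappa\bar\nu_{p+j}(l)\,\mathbf 1+\varepsilon\sum_{k\equiv p}\sigma^k\Big((Z^n)^\sharp_{l-k,j}\,\theta_k^\pm+H^\sharp_{l-k,j}\,\theta_k^\mp\Big),\tag{4.4}
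$$

where $\mathbf 1=(1,\dots,1)$. A term of the sum can be nonzero only if $0\leq l-k\leq n+4$. There is at most one such term, and it has $k\geq1$ because $l\geq n+5$.

If $l$ is not inner for $p+j$, the first term of (4.4) is at least $\sigma^{l+P+n+3}$. The second is $O(\sigma^{2P+l-n-4})=O(\sigma^{l+P+n+5})$. So (4.4) is positive, and $x^\pm_{p,j}(i)=0$ for every inner pair $(l,i)$.

If $l$ is inner for $p+j$, the relevant $k$ is the one for which $(l-k,j)$ is an inner pair. By Lemmas 3.1 and 3.3, (4.4) reduces to

$$
\varepsilon\sigma^kH^\sharp_{l-k,j}\,\theta_k^\mp .
$$

This vector is nonnegative by Lemma 3.2, and it is complementary to $x^\pm_{p,j}(k+j)=\sigma^k\theta_k^\pm$ by (4.1). Thus $X$ is a discrete extremal for every small enough $\sigma$.

*Step 4: conclusion.* Multiplying $W$ and $\theta_0$ by positive numbers multiplies each $\theta_k$ by a positive number. For the theorem we may therefore assume that $W$ has operator norm at most one for the maximum norm, and that $\theta_0\in[0,1]^N$. The orbit then stays in $[0,1]^N$.

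Apply Lemmas 2.3 and 2.1 to $X$. By (2.4), applied to the coordinates $w_p$, the negative junction points are exactly $t_k=-1/(k+n+3)$, $k\geq1$. Let $G_p$ consist of the components of $x^+_{p,n}$. Then (2.3) gives

$$
y_{G_k}(t_k)=|t_k|^3B(3)\,\sigma^k\theta_k .\qquad\square
$$

## 5. Stopping the clock

In Section 4 the clock produces infinitely many junction points, even if the orbit reaches zero. We now add coordinates that remain zero until the orbit signals its end. They then replace the clock and bring the trajectory to rest in finitely many steps.

We consider orbits in $[0,1]^N$ of two types.

- **(a)** $\theta_{k,1}=0$ for every positive multiple $k$ of $P$.
- **(b)** There is a positive multiple $k_*$ of $P$ such that $\theta_{k_*,1}=1$, $\theta_{k,1}=0$ for the other positive multiples of $P$, and $\theta_k=0$ for $k\geq k_*+2$.

**Proposition 5.1.** *Let $W$ be rational. There are a rational symmetric positive definite matrix $A$ and a distinguished coordinate $z_0$ such that each orbit of type* (a) *or* (b) *has an associated discrete extremal $X$ with the following properties.*

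(i) *If $\theta_0$ is rational, the first four terms of $X$ are rational. They can be computed from $\theta_0$ without knowing the type.*

(ii) *For type* (a), *$z_0$ vanishes identically, and the condition in* (2.4) *holds, for some component, at every $l\geq n+4$.*

(iii) *For type* (b), *$X$ has finitely many nonzero terms, $z_0(i)\neq0$ exactly for $i=k_*$, and the condition in* (2.4) *holds, for some component, at every $l$ with $n+4\leq l\leq k_*$.*

**Proof.** We keep $w$, $x$, $\kappa$, $\varepsilon$ and $Q_1$ from Section 4.2, and set

$$
n_1:=n+3,\qquad n_2:=n+7,\qquad M:=4P,\qquad\delta:=\sigma^{3P},\qquad\varepsilon':=\sigma^7\delta .
$$

*Step 1: the matrix.* Add scalar coordinates $z_0,\dots,z_M$, and redefine $c$ by

$$
c^\circ_p:=w_p+\kappa\Sigma_p(x)+\kappa\sum_{j<n_1,\ j\equiv p}z_j,\qquad c_p:=c_p^\circ+\sum_{j\geq n_1,\ j\equiv p}\sigma^jz_j .
$$

For $0\leq j\leq6$, let $\hat z_j$ be the first component of $x^+_{0,j}$.

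For $p\in\mathbb Z_P$, let $j_p\equiv p+4$ with $n_2\leq j_p<n_2+P$. Define

$$
\phi_p(j):=\tau_{j-n_2}\quad(j<j_p),\qquad \phi_p(j):=\binom{M-j+4}4\quad(j_p\leq j\leq M),\qquad\phi_p(j):=0\quad(j>M).
$$

Thus $\phi_p(j)=0$ for $j<n_2$, and $\phi_p(j)\geq1$ for $n_2\leq j\leq M$. Moreover,

$$
\nabla^4\phi_p(l)\geq0\ \text{ for }l<j_p,\qquad \nabla^4\phi_p(l)=1\ \text{ for }j_p+4\leq l\leq M+4.\tag{5.1}
$$

Finally, let $R_{ij}:=-\sum_{k>M}\sigma^{2k}Y^k_{ij}$ for $0\leq i,j\leq M$. This matrix is $O(\sigma^{2M+2})$ and is supported in $i,j\geq M-6$.

Let $A$ be the matrix, in the coordinates $(w,x,z)$, of the form

$$
c^\top Cc+\varepsilon Q_1(x)+\varepsilon'\big(Z^M[z]+E^M[z-\hat z]\big)+2\delta\sum_{p,j}\phi_p(j)\,c_p^\circ z_j+R[z].\tag{5.2}
$$

To see that it is positive definite, use the variables $c$, $\tilde x:=\sqrt\varepsilon\,x$ and $\tilde z:=\sqrt{\varepsilon'}\,z$. We have $c^\circ=c+O(\sigma^{n_1}|z|)$ and $\varepsilon'=o(\varepsilon)$. Also $\delta^2$, $\delta\sigma^{n_1}$ and $\sigma^{2M}$ are all $o(\varepsilon')$, since $n_1\geq10$. Hence (5.2) tends to

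$$
|c|^2+\sum_{p,\pm}(H+Z^n)[\tilde x_p^\pm]+(Z^M+E^M)[\tilde z],
$$

which is positive definite.

*Step 2: the sequence.* Define $x(i)$ by (4.3). For type (a), set $z:=0$ and keep $w$ as in Section 4.2.

For type (b), set $z_j(k_*+j):=\sigma^{k_*}$, and $z_j(i):=0$ for the other values of $i$. Determine $w$ by

$$
c^\circ(i)=\bar c(i)\quad(i<k_*+n_1),\qquad c^\circ(i)=0\quad(i\geq k_*+n_1).
$$

In the first range, the contribution of $x$ and $z$ to $c^\circ(i)$ is $O(\sigma^{i+1})$, so $w(i)$ is a positive multiple of $e_i$. In the second range $x(i)=0$, because $\theta_k^\pm=0$ for $k\geq k_*+3$, and therefore $w(i)=0$. It follows that $c(i)=\bar c(i)$ for $i\leq k_*+M$, and that $X(i)=0$ for larger $i$.

For both types $X\geq0$. Properties (ii) and (iii) hold by construction, and (i) holds because $k_*\geq P>n+4$. It remains to check (2.2). Along the sequence $z_j=\hat z_j$ for $j\leq6$, so the term $E^M[z-\hat z]$ has zero gradient.

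*Step 3: type* (a). The multipliers of $w$ and $x$ are those of Section 4.2. The multiplier of $z_j$ is a positive multiple of $\bar\nu_j(l)$, plus $\delta\sum_p\phi_p(j)\nabla^4\bar c_p(l)$. The latter term vanishes if $j<n_2$. Otherwise it equals

$$
\delta\sigma^{l-4}\big(\phi_{l-4}(j)+O(\sigma)\big)\geq\tfrac12\delta\sigma^{l-4}.\tag{5.3}
$$

Since $z=0$, condition (2.2) holds.

*Step 4: type* (b), *coordinates $w$ and $x$.* Shift all indices by $k_*$ and divide the sequence by $\sigma^{k_*}$. This preserves the classes, so we may compute as if $k_*=0$. All multipliers vanish for $l>M+4$.

The multiplier of $w_p$ is

$$
\nu_p^\circ(l):=\big(C\nabla^4c(l)\big)_p+\delta\nabla^4\phi_p(l).
$$

That of $x^\pm_{p,j}$ is (4.4), with $\nu^\circ$ in place of $\bar\nu$. For $l<n_2$ we have $\nu^\circ(l)=\bar\nu(l)$, and the verification of Section 4.2 applies.

For $l\geq n_2$, the sum in (4.4) vanishes, and so do $w(i)$ and $x(i)$ for $i\geq l-3$. We then only need $\nu^\circ_p(l)\geq0$.

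- If $l\leq M$, the first term of $\nu_p^\circ(l)$ is $\bar\nu_p(l)\geq0$. By (5.1), the second can be negative only for $j_p\leq l\leq j_p+3$. Such an $l$ is not inner for $p$, so $\bar\nu_p(l)\geq\sigma^{2P+n+9}$, which dominates $\delta$.
- If $M<l\leq M+4$, the second term equals $\delta$, and the first is $O(\sigma^{M-3})=o(\delta)$.

*Step 5: type* (b), *coordinates $z$.* The multiplier of $z_j$ at $l$ is $U+U'+U''$, where

$$
U:=\begin{cases}\kappa\nu_j^\circ(l)&\text{if }j<n_1,\\ \sigma^j\big(C\nabla^4c(l)\big)_j+R^\sharp_{lj}&\text{if }j\geq n_1,\end{cases}
$$

$$
U':=\delta\sum_p\phi_p(j)\nabla^4c_p^\circ(l),\qquad U'':=\varepsilon'(Z^M)^\sharp_{lj}.
$$

The term $U'$ vanishes unless $l<n_2\leq j$, and in that case it satisfies (5.3).

Suppose first that $(l,j)$ is an inner pair. Then $U'=U''=0$. If $j<n_1$, then $l<n_2$ and $U=\kappa\bar\nu_j(l)=0$. If $j\geq n_1$, then (3.4) and the definition of $R$ give

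$$
\sigma^j\big(Cc(i)\big)_j+R_{ij}=\sum_{k\leq M}\sigma^{2k}Y^k_{ij}\qquad\text{for }|i-j|\leq3.
$$

Hence $U=0$, by neutrality of the $Y^k$. Since $z_j(i)\neq0$ only for $i=j$, this proves complementarity.

Now let $(l,j)$ be a pair that is not inner, with $l\leq M+4$. By Lemma 3.1(iii), $U''$ can be negative only if $0\leq l\leq10$. In that range $U\geq0$ and $U''=O(\varepsilon')$.

- If $j\geq n_2$, then $U'\geq\frac12\delta\sigma^6$, which dominates $\varepsilon'$.
- If $j<n_2$, then $-n-6\leq l-j\leq10$, so $l$ is not inner for the class of $j$. Thus $U\geq\sigma^{n+6}\sigma^{P+10}$, which dominates $\varepsilon'$.

By Step 4 and Lemma 3.3, $U$ can be negative only if $j\geq n_1$ and $l\geq M-6$. In that range $U'=0$ and $U''\geq0$.

- If $l\geq j+4$, then $U''\geq\varepsilon'$, while the negative part of $U$ is $O(\sigma^M)=o(\varepsilon')$.
- If $l\leq j$, then (3.5) applies with $m=l-4-j\in[-10,-4]$. It gives $U\geq\frac12\sigma^{2j}-O(\sigma^{2M+2})>0$.

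So all multipliers are nonnegative for small $\sigma$. □

## 6. Undecidability

### 6.1. Main result

**Theorem 6.1.** *There are an integer $r$ and a symmetric positive definite matrix $A\in\mathbb Z^{r\times r}$ such that none of the following questions can be decided by an algorithm. The input consists of rational interior boundary data $b$ and, in* (iii), *a rational number $v$.*

(i) *Does the solution of $(\mathcal P_b)$ have finitely many junction points?*

(ii) *Is the contact set of the first constraint connected?*

(iii) *Is $V(b)\leq v$?*

*Moreover, no computable function defined on all these $b$ bounds the number of junction points whenever this number is finite.*

### 6.2. Counter machines

A *two-counter machine* has two counters with values in $\mathbb N$ and a finite set of labels, including a start label and a distinct halting label. Each label other than the halting one carries an instruction of one of two forms:

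- add one to a given counter and go to a given label;
- if a given counter is zero, go to a given label, and otherwise subtract one from it and go to another given label.

We use Minsky's theorem [13, Chapter 14]: *there is a two-counter machine for which no algorithm decides, given $m\in\mathbb N$, whether it halts from the counter values $(m,0)$.* Fix such a machine.

**Lemma 6.2.** *There are a rational matrix $W$ and a computable map $m\mapsto\theta_0\in\mathbb Q^N$ such that the orbit of $\theta_0$ stays in $[0,1]^N$. This orbit is of type* (a) *if the machine does not halt from $(m,0)$. It is of type* (b), *with $k_*=Ph$, if the machine halts after $h$ steps.*

**Proof.** Split $\mathbb R^N$ into layers indexed by $\mathbb Z_P$, and let $W$ map each layer to the next one. A configuration of the machine is represented by the indicators $e_s$ of the labels $s$, and by $\alpha_a:=2^{-m_a}$, where $m_1,m_2$ are the counters. Write $e:=\sum_se_s$, a linear form equal to $1$ on configurations. Layer $0$ holds a configuration, and the first coordinate of $\mathbb R^N$ is the indicator of the halting label in this layer.

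Layer $1$ holds a copy of the configuration. For each label $s$ testing a counter $a$, it also holds

$$
d_s:=(e_s+2\alpha_a-2e)_+ .
$$

This equals $1$ if $s$ is the current label and the counter is zero, and equals $0$ otherwise.

An increment defines one transition of the machine, and a test defines two. The indicator $f_\rho$ that transition $\rho$ is taken equals $e_s$, $d_s$ or $e_s-d_s$, so it is a linear form on layer $1$. Layer $2$ holds the $f_\rho$ and the numbers

$$
g_{a,\rho}:=(\alpha_a+f_\rho-e)_+=\alpha_af_\rho .
$$

Layer $3$ holds the next configuration. Its $e_s$ is the sum of the $f_\rho$ over the transitions leading to $s$. Its $\alpha_a$ is $\sum_\rho\lambda_{a,\rho}g_{a,\rho}$, where $\lambda_{a,\rho}$ equals $1/2$, $2$ or $1$ according as $\rho$ increases, decreases or preserves counter $a$. This configuration is copied through the remaining layers and back to layer $0$.

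Let $\theta_0$ hold the initial configuration in layer $0$ and vanish elsewhere. Then $\theta_{Pk}$ represents the configuration after $k$ steps, and all values lie in $[0,1]$. At the halting label no transition is taken, so the orbit vanishes two steps later. □

### 6.3. Proof of Theorem 6.1

Let $A_1$ be the matrix given by Proposition 5.1 for the matrix $W$ of Lemma 6.2, with $z_0$ placed first. Given $m$, let $X$ be the associated discrete extremal, and let $y$ be the extremal given by Lemma 2.3. By Proposition 5.1(i), the boundary data $b(m)$ of $y$ are rational and computable from $m$. By Lemma 2.1, $y$ solves $(\mathcal P_{b(m)})$.

If the machine does not halt, there are infinitely many junction points, and the first contact set is $[t_*,1]$. If it halts after $h$ steps, the number of junction points is finite and at least $Ph-n-3$. The first contact set is then $[t_*,1]$ with the interval $(-1/k_*,-1/(k_*+4))$ removed.

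An algorithm for (i) or (ii) would therefore decide halting. A computable bound on the finite numbers of junction points would give a computable bound on $h$, and would decide halting too.

For (iii), add one coordinate $\zeta$, and let $A_2$ be the matrix of the positive definite form

$$
X^\top A_1X+(\zeta+z_0)^2 .
$$

Extend the sequence by $\zeta(i):=-z_0(i)$. The new term has zero gradient along the sequence, so the multiplier of $\zeta$ is zero and the other multipliers are unchanged. We obtain a discrete pseudo-extremal for $A_2$. Its first four terms are nonnegative and computable from $m$.

Lemma 2.3 gives a pseudo-extremal $y'$ with computable rational interior boundary data $b'(m)$. By (2.1), the number $v(m):=J(y')$ is determined by the two end polynomials, so it is rational and computable as well. Now $y'\geq0$ if and only if $z_0$ vanishes identically along the sequence. Lemma 2.1 yields

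$$
V\big(b'(m)\big)\leq v(m)\quad\Longleftrightarrow\quad\text{the machine does not halt from }(m,0).
$$

Finally, let $A$ be a positive multiple, with integer entries, of the block diagonal matrix with blocks $A_1$ and $A_2$. In each reduction, give the unused block the boundary data of a constant positive curve. That block contributes neither junction points nor cost. Multiplying $v(m)$ by the same factor as the matrix completes the proof. □

## 7. Final remarks: scope of the results

Question (i) of Theorem 6.1 is no harder than the halting problem. If there are finitely many junction points, then on each arc the inactive components $y_S$ satisfy $A_{SS}y_S^{(4)}=0$, so the solution is a cubic spline with finitely many knots. Conversely, such a spline has finitely many junction points. For rational $A$ and $b$, the existence of an extremal spline with a given number of knots is a first-order statement about real numbers, which is decidable by Tarski's theorem [17].

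Trying each number of knots in turn therefore finds the exact structure whenever (A4) holds, and then decides (ii) and (iii) as well. Theorem 6.1 shows that there is no computable rule for abandoning this search.

The number of constraints in our examples is large, and we have not tried to reduce it. The multipliers are purely atomic, so the strict complementarity assumption (A6)(i) of [4] fails. Several constraints share their junction points, so (A7) fails too. We make no claim for generic matrices $A$. We do not know the smallest dimension in which Theorem 6.1 holds, nor whether finiteness remains undecidable for solutions satisfying strict complementarity.
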